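# Asymptotically Tight Miss Ratio Bounds for Identical LRU Servers on a Consistent Hashing Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Quan and Tan showed that, under Zipf requests with exponent $\alpha>1$, a cluster of large LRU caches with consistent hashing behaves like one virtual cache. Its size depends on the servers' shares of the hash ring. We determine how large ring design can make it. We assume independent requests, a fully random item hash, and identical servers that each own at most $v$ immovable points of the ring. Joins and departures are fixed in advance but unknown to the designer.

If servers may leave, we determine the best stationary miss ratio that any placement rule can guarantee in expectation, to within $2/\sqrt N$ when $N$ servers remain. This holds for every popularity distribution and cache size. When the peak cluster size is unbounded, random placement attains the bound. In the Zipf limit with many servers, the best virtual cache is then a fraction $1-\alpha/(2v)+O(v^{-2})$ of the total memory. If servers only join, the best fraction that can be maintained at all cluster sizes is $1-\alpha/(24v^2)+O(v^{-3})$, and one explicit ring attains it for all $\alpha>1$. Both fractions are obtained in closed form for every $v$.

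## I. Introduction

Key-value caches grow by adding servers, and consistent hashing [1] is a standard way to divide the keys among them. An operator who installs $N$ caches of size $x$ would like the miss ratio of one pooled cache of size $Nx$. Ji, Quan and Tan [2] computed what the operator actually gets. For Zipf requests with exponent $\alpha>1$ and large $x$, a cluster of least-recently-used (LRU) servers misses as often as one LRU cache of size

$$\bar x=x\Big(\sum_{s=1}^N\mu_s^{\alpha}\Big)^{-1/(\alpha-1)},\tag{1}$$

where $\mu_s$ is the fraction of the ring served by server $s$.

In [2] the shares $\mu_s$ are given. In a real system they result from a design choice, so it is natural to ask how far (1) can be improved. Equal shares give $\bar x=Nx$. However, a ring cannot keep its shares equal, because each join or departure changes only a few of them.

We find the resulting limits. They depend strongly on whether servers may leave. Careful placement removes most of the loss in a cluster that only grows. Under unrestricted departures, it gains asymptotically nothing over random placement.

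### A. Background

*1) Consistent hashing.* Each server owns some points of a circle, called tokens or virtual nodes. An item is hashed to the circle and assigned to the owner of the next token in the clockwise direction. The number $v$ of tokens per server governs the size of the routing table. It also bounds the number of other servers affected by a join or departure.

*2) LRU caching.* A server of size $x$ stores the $x$ distinct items most recently requested from it. A request therefore misses exactly when at least $x$ other items of the same server have been requested since the previous request for the same item.

### B. Contributions of this paper

All results concern independent requests, fully random item hashing, and identical servers with at most $v$ fixed tokens each.

(I) We prove a lower bound on the expected miss ratio of every ring whose servers fail independently. It has no error term, and it holds for every popularity distribution and cache size. It determines, to within $2/\sqrt N$, the best guarantee against a fixed but unknown sequence of joins and departures that ends with $N$ servers.

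(II) For Zipf requests with $\alpha>1$ and large caches, we find the best virtual cache size exactly in two settings: with departures as $N\to\infty$, and with joins only, uniformly over all $N$. For joins only, one ring is optimal for all convex costs of the normalized shares simultaneously.

(III) We determine, to within $1/(2\sqrt x)$, the smallest expected excess over the pooled miss ratio that can be guaranteed for all popularity distributions and cluster sizes. With one token per server and large caches, it is $1/e$ if servers may leave and $0.086\ldots$ if they only join.

### C. Related work

Besides [2], hashed LRU caches are studied by Saino et al. [3] for stochastic requests and by Bender et al. [4] for adversarial ones. These works do not optimize the ring.

The gamma law for the shares of a random ring is standard; see, e.g., [5]. The closest lower bounds that we know are due to Aspnes, Safra and Yin [6]. They show that, among schemes derived from growth-restricted metrics, the ring has the optimal order of *maximum* load under churn. A miss ratio is a sum over all servers, and the order of the largest load does not determine it. We bound the whole distribution of shares in convex order, with sharp constants.

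For a growing ring with one token per server, de Bruijn and Erdős [7] determined the best largest and smallest arcs. Recent work treats finite horizons [8] and the extremes of sums of consecutive arcs [9]. Friedman, Psomas and Vardi [10] determined the best smallest share of a divisible resource when each arrival may disturb $v$ agents. Their constant is the left endpoint of the distribution in our Theorem 3.

Closest to that theorem is the work of Li [11]. For asymptotically scale-invariant multi-resolution quantizers, he proved the power-sum bound that corresponds to $v=1$. Our potential function plays the role of his test function. Theorem 3 covers every $v$ and every convex cost, assumes no scale invariance, and gives a ring that meets the bound at every size. This ring extends the logarithmic sequence of [7].

Schemes with other lookup rules, such as multi-probe [5] and jump hashing [12], fall outside our model.

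## II. Model description

Requests are independent, and they follow a popularity distribution $q=(q_i)$ on finitely or countably many unit-size items. A hash function $H$ maps the items to independent uniform points on a circle of length one. Every server has an LRU cache of integer size $x\ge1$.

A *ring* gives each server between 1 and $v$ tokens, all distinct. The *share* $\mu_s$ is the length of the set of points whose next token clockwise belongs to $s$. Let $P(\mu)$ be the stationary miss ratio of the cluster, averaged over $H$. Transient misses after a change of membership are not counted. For a cluster of $N$ servers, let $P_{\rm pool}$ be the miss ratio of one LRU cache of size $Nx$.

A *history* is a finite sequence of joins and departures, starting from an empty cluster. An *$(M,N)$-history* never has more than $M$ servers present and ends with $N\ge1$ of them. We allow $M=\infty$.

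**Assumption 1.** A placement rule chooses a server's tokens when it joins, and they stay in place until it leaves. The rule may be randomized. It may depend on $q,x,M,N$, the past events and the existing tokens, but not on $H$ or on future events. The history does not depend on the rule's random choices.

The best possible guarantee is

$$\mathrm{OPT}(M,N)=\inf_{\text{rules}}\ \sup_{(M,N)\text{-histories}}\mathbb E\,P(\mu),$$

where $\mu$ is the final vector of shares. Two rules will give our upper bounds.

- The *random ring* of [1] gives each server $v$ independent uniform tokens.
- The *shuffled ring*, for $M<\infty$, divides $Mv$ equally spaced points uniformly at random into $M$ numbered groups of size $v$. A joining server takes the free group with the lowest number.

In the stream of all requests, let $D$ be the number of distinct other items requested since the previous request for the current item. Each of them lands on a given server with probability equal to its share. As in Smith's analysis of set-associative caches [13], this gives

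$$P(\mu)=\sum_s\varphi(\mu_s),\qquad \varphi(m)=m\,\mathbb P[\mathrm{Bin}(D,m)\ge x].\tag{2}$$

For $m>1$ we put $\varphi(m)=\varphi(1)+m-1$.

For Zipf requests we use Theorem 2 of [2]. Suppose that $q_i\sim c_\circ i^{-\alpha}$ with $\alpha>1$, and that the shares are fixed. Then, for almost every $H$, the cluster's miss ratio is asymptotic as $x\to\infty$ to that of one LRU cache of size (1). We call

$$\kappa(\mu)=\frac{\bar x}{Nx}=\rho(\mu)^{-1/(\alpha-1)},\qquad \rho(\mu)=\frac1N\sum_s(N\mu_s)^\alpha,$$

the *efficiency* of the ring. In statements about $\kappa$, the limit $x\to\infty$ is thus taken first.

## III. Main results

We first treat clusters that may lose servers, and then clusters that only grow. The last result compares the two under the worst popularity distribution.

### A. Optimal miss ratio when servers may leave

For $0<p\le1$, let $G_1,\dots,G_v$ be independent geometric variables on $\{1,2,\dots\}$ with mean $1/p$. Let $\Gamma_v$ be a sum of $v$ independent exponential variables of mean one. Define

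$$Y_{v,p}=\frac pv\sum_{j=1}^vG_j,\qquad Y_{v,0}=\frac{\Gamma_v}{v},\qquad \mathcal L(n,p)=n\,\mathbb E\,\varphi(Y_{v,p}/n).$$

The variable $Y_{v,p}$ has mean 1 and variance $(1-p)/v$.

**Theorem 1.** *In the model of Section II, the following hold for all $q$, $x$ and $v$.*

*(i) Take any ring with $M$ servers, and let each survive independently with probability $p>0$. If none survives, count every request as a miss. Then*

$$\mathbb E\,P(\mu)\ge\mathcal L(pM,p).$$

*(ii) For $1\le N\le M\le\infty$ with $N$ finite, and $p=N/M$,*

$$\mathcal L(N,p)-\frac2{\sqrt N}\le\mathrm{OPT}(M,N)\le\mathcal L(N,p).$$

*The shuffled ring satisfies the upper bound if $M<\infty$, and the random ring does if $M=\infty$.*

*Proof.* See Section VI-A. ∎

Neither rule uses $q$, $x$ or $N$. Tuning the ring to the workload therefore improves the guarantee by at most $2/\sqrt N$. This additive error may exceed the small miss ratios of large Zipf caches, so the next theorem gives a relative bound.

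**Theorem 2.** *Fix $\alpha>1$, $v$ and $p\in[0,1]$. Let $N\to\infty$, with $N\le M=M(N)<\infty$ and $N/M\to p$. Put*

$$\kappa_{v,p}=(\mathbb E\,Y_{v,p}^\alpha)^{-1/(\alpha-1)}.$$

*(i) For every $\epsilon>0$ there is $\eta>0$ such that the following holds for all large $N$. In every ring with $M$ servers, at most a fraction $e^{-\eta N}$ of the sets of $N$ survivors have efficiency above $\kappa_{v,p}+\epsilon$.*

*(ii) For any choice of $(M,N)$-histories, the efficiency of the shuffled ring converges in probability to $\kappa_{v,p}$. If $p=0$, so does that of the random ring.*

*Proof.* See Section VI-B. ∎

For unrestricted departures, the limit on the virtual cache is thus

$$\kappa_{v,0}=\Big(\frac{v^\alpha\,\Gamma(v)}{\Gamma(v+\alpha)}\Big)^{1/(\alpha-1)}=1-\frac{\alpha}{2v}+O(v^{-2}).$$

By part (i), almost every set of survivors suffers this loss, however the ring was built.

### B. Optimal virtual cache size when servers only join

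Let $U$ be uniform on $[0,1]$, and define

$$c=\frac1{\ln(1+1/v)},\qquad Z_v=\frac{c}{v+U}.$$

Then $\mathbb EZ_v=1$. For an infinite sequence of joins, let $\mu^{(n)}$ be the shares when $n$ servers are present, and put

$$R_n(\psi)=\frac1n\sum_{s=1}^n\psi\big(n\mu_s^{(n)}\big).$$

**Theorem 3.** *Suppose that servers only join, each with at most $v$ fixed tokens.*

*(i) For each continuous convex $\psi:[0,\infty)\to\mathbb R$ there is a constant $C(\psi,v)$ such that every placement satisfies*

$$\sum_{n=n_0}^{n_1}\frac{R_n(\psi)-\mathbb E\psi(Z_v)}{n+1}\ge-C(\psi,v)\quad\text{for all }1\le n_0\le n_1.\tag{3}$$

*In particular, $\limsup_nR_n(\psi)\ge\mathbb E\psi(Z_v)$.*

*(ii) One explicit deterministic placement satisfies $R_n(\psi)\le\mathbb E\psi(Z_v)$ for all $n$ and all such $\psi$.*

*Consequently, for each $\alpha>1$, the largest efficiency that can be maintained at all cluster sizes is*

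$$\kappa_v^{\rm join}=\Big(c^\alpha\,\frac{v^{1-\alpha}-(v+1)^{1-\alpha}}{\alpha-1}\Big)^{-1/(\alpha-1)}=1-\frac{\alpha}{24v^2}+O(v^{-3}).$$

*Proof.* See Section VI-C. ∎

A ring can be perfectly balanced at selected sizes. Inequality (3) shows that, apart from a bounded amount, such gains must be repaid at other sizes.

### C. Worst-case distance from the pooled cache

Let $e(\mu)=\sup_q\,(P(\mu)-P_{\rm pool})$ be the largest excess miss ratio over all popularity distributions.

**Theorem 4.** *In the model of Section II, for all $x$ and $v$,*

$$\delta\le\inf_{\text{rules}}\ \sup_{\text{histories}}\mathbb E\,e(\mu)\le\delta+\frac1{2\sqrt x},$$

*where the histories may end with any positive number of servers, and*

$$\delta=\begin{cases}v^ve^{-v}/v!&\text{if departures are allowed},\\ c\ln(c/v)-c+v&\text{if servers only join}.\end{cases}$$

*Proof.* See Section VI-D. ∎

For large $v$, these constants are asymptotic to $1/\sqrt{2\pi v}$ and $1/(8v)$.

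## IV. Numerical examples

The table evaluates the closed forms above, with $\alpha=2$ for the efficiencies. No simulation is involved.

| Tokens $v$ | Efficiency, departures ($p=0$) | Efficiency, joins only | Excess $\delta$, departures | Excess $\delta$, joins only |
|---|---|---|---|---|
| 1 | 0.5000 | 0.9609 | 0.368 | 0.086 |
| 4 | 0.8000 | 0.9959 | 0.195 | 0.028 |
| 16 | 0.9412 | 0.9997 | 0.099 | 0.008 |

For $\alpha=2$, the formulas reduce to

$$\kappa_{v,p}=\frac v{v+1-p},\qquad \kappa_v^{\rm join}=v(v+1)\ln^2(1+1/v).$$

In a large growing cluster, one well-placed token is therefore worth about 25 random tokens, and four are worth about 240. This advantage is fragile. For large $v$, departures force a greater loss than growth does once a fraction of about $1/(12v)$ of the servers has left.

## V. Conclusion

For identical servers with $v$ fixed tokens, ring design can improve the virtual cache of [2] only up to explicit limits. The relative loss has order $1/v$ if a constant fraction of the servers may leave, and order $1/v^2$ if servers only join. In both cases the best placement does not depend on the Zipf exponent.

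We have not treated unequal cache sizes, movable tokens, or departures in oldest-first order. We also do not know whether the error term in Theorem 1(ii) has the best order.

## VI. Proofs

### A. Proof of Theorem 1

Lemma 1 shows that the miss ratio is a convex cost of the shares. Lemmas 2–4 bound every such cost from below, and Lemma 5 gives the upper bound.

Let $\mathcal F$ be the class of convex, nondecreasing, 1-Lipschitz functions on $[0,\infty)$ that vanish at 0.

**Lemma 1.** *There is a positive integer random variable $J$, whose law depends only on $q$, such that $D$ given $J$ is uniform on $\{0,\dots,J-1\}$. For $0\le m\le1$,*

$$\varphi(m)=\mathbb E\big[J^{-1}(\mathrm{Bin}(J,m)-x)^+\big].\tag{4}$$

*Moreover, $\varphi\in\mathcal F$.*

*Proof.* We first show that $\mathbb P[D=d]$ is nonincreasing. This is the known convexity of the LRU miss curve [14], and we include a proof.

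Let $\pi_1,\pi_2,\dots$ list the items from the most recently requested onward. Then $\mathbb P[D=d]=\mathbb E\,q_{\pi_{d+1}}$, which we take to be 0 beyond the end of a finite list. Condition on $\pi_1,\dots,\pi_d$, and let $r$ be the total popularity of the remaining items. The next two entries are $(i,j)$ with probability $q_iq_j/(r(r-q_i))$. If $q_i\ge q_j$, this is at least the probability of $(j,i)$. Hence $\mathbb E\,q_{\pi_{d+1}}\ge\mathbb E\,q_{\pi_{d+2}}$.

The first claim follows by setting $\mathbb P[J=\ell]=\ell\,(\mathbb P[D=\ell-1]-\mathbb P[D=\ell])$.

Now consider $\ell$ independent trials with success probability $m$. Counting the successes that are preceded by at least $x$ others gives

$$\sum_{d=0}^{\ell-1}m\,\mathbb P[\mathrm{Bin}(d,m)\ge x]=\mathbb E(\mathrm{Bin}(\ell,m)-x)^+.\tag{5}$$

This proves (4). The right side of (5), divided by $\ell$, has derivative $\mathbb P[\mathrm{Bin}(\ell-1,m)\ge x]$ in $m$. This derivative is nondecreasing and lies in $[0,1]$. Averaging over $J$ and extending with slope 1 gives $\varphi\in\mathcal F$. ∎

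The next lemma is a special case of a comparison for associated random variables [15].

**Lemma 2.** *Let $\xi$ be a finite vector of independent $\{0,1\}$-valued variables, and let $\xi^1,\dots,\xi^v$ be independent copies of it. If $g_1,\dots,g_v$ are nonnegative and nondecreasing and $f$ is convex, then*

$$\mathbb Ef\Big(\sum_jg_j(\xi)\Big)\ge\mathbb Ef\Big(\sum_jg_j(\xi^j)\Big).$$

*Proof.* Go through the pairs $(j,t)$ one at a time, and let $g_j$ read $\xi^j_t$ in place of $\xi_t$. In one such step, condition on all other variables. The sum changes from $A(\xi_t)+B(\xi_t)$ to $A(\xi_t^j)+B(\xi_t)$, where $A$ and $B$ are nondecreasing. The expectation decreases by $\mathbb P[\xi_t=0]\,\mathbb P[\xi_t=1]$ times

$$f(A(1)+B(1))+f(A(0)+B(0))-f(A(1)+B(0))-f(A(0)+B(1)).$$

This quantity is nonnegative by convexity. ∎

Fix a ring with $M$ servers and a function $f\in\mathcal F$. For a nonempty set $S$ of survivors with shares $\mu_s(S)$, put $F(S)=\sum_{s\in S}f(\mu_s(S))$. Put $F(\emptyset)=1$.

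**Lemma 3.** *If each server belongs to $S$ independently with probability $p>0$, then*

$$\mathbb EF(S)\ge pM\,\mathbb Ef\big(Y_{v,p}/(pM)\big).$$

*Proof.* We write each share as a sum of $v$ monotone terms, make the terms independent, and then average over servers and tokens.

For a point $u$ that is not a token, list the $M$ servers in the order in which they are first met going clockwise from $u$. Let $r_s(u)\in\{1,\dots,M\}$ be the position of $s$ in this list.

The tokens of $s$ cut the circle into arcs $A_{s,1},\dots,A_{s,v}$, each ending clockwise at a token of $s$. We add empty arcs if $s$ has fewer than $v$ tokens. Define

$$a_{s,j}(k)=\big|\{u\in A_{s,j}:r_s(u)\le k\}\big|.$$

Each point has exactly $k$ servers in positions at most $k$. Therefore every ring satisfies

$$\sum_{s=1}^M\sum_{j=1}^va_{s,j}(k)=k,\qquad1\le k\le M.\tag{6}$$

Walk counterclockwise through $A_{s,j}$ from its end, and list the other servers as they are first met. Complete this list arbitrarily to an ordering of all $M-1$ other servers. For $u\in A_{s,j}$, the servers ahead of $s$ are exactly the first $r_s(u)-1$ entries of this ordering.

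Let $K_{s,j}$ be the position of the first survivor in the ordering, with $K_{s,j}=M$ if there is none. If $s$ survives, it serves $u\in A_{s,j}$ exactly when $r_s(u)\le K_{s,j}$. Hence

$$\mu_s(S)=\sum_{j=1}^va_{s,j}(K_{s,j}).$$

Each $K_{s,j}$ is distributed as $\min(G_1,M)$ and is a nondecreasing function of the failure indicators of the servers other than $s$. Put $K_j=\min(G_j,M)$. These variables are independent and identically distributed. For each cyclic shift $i$ of their indices, Lemma 2 thus gives

$$\mathbb E[f(\mu_s(S))\mid s\in S]\ge\mathbb Ef\Big(\sum_ja_{s,j}(K_{j+i})\Big).$$

Average over the $M$ servers and the $v$ shifts. By Jensen's inequality and (6),

$$\frac1M\sum_s\mathbb E[f(\mu_s(S))\mid s\in S]\ge\mathbb Ef\Big(\frac1{Mv}\sum_{l=1}^v\sum_{s,j}a_{s,j}(K_l)\Big)=\mathbb Ef\Big(\frac1{Mv}\sum_{l=1}^vK_l\Big).$$

Including the contribution of the empty set, we obtain

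$$\mathbb EF(S)\ge(1-p)^M+pM\,\mathbb Ef\Big(\frac1{Mv}\sum_lK_l\Big).$$

Finally, $f$ is 1-Lipschitz and $\mathbb E(G_l-K_l)=(1-p)^M/p$. Replacing every $K_l$ by $G_l$ therefore raises the last term by at most $(1-p)^M$. Since $\sum_lG_l/(Mv)=Y_{v,p}/(pM)$, the lemma follows. ∎

**Lemma 4.** *If $S$ is a uniformly random set of $N\ge1$ of the $M$ servers, then*

$$\mathbb EF(S)\ge N\,\mathbb Ef(Y_{v,N/M}/N)-2/\sqrt N.$$

*Proof.* Let $\bar F_k$ be the average of $F$ over sets of size $k$. Suppose that $k\ge2$, and remove a server $s$ from such a set. This deletes a term in $[0,\mu_s]$ and raises the remaining terms by a total in $[0,\mu_s]$. So $F$ changes by at most $\mu_s$. Averaging over the set and over $s$ gives $|\bar F_k-\bar F_{k-1}|\le1/k$. The same holds for $k=1$, since $0\le F\le1$. Consequently,

$$|\bar F_k-\bar F_N|\le\frac{(k-N)^+}{N}+\frac{(N-k)^+}{k+1}.$$

Let $K\sim\mathrm{Bin}(M,p)$ with $p=N/M$. Its mean is $N$ and its variance is at most $N$, so $\mathbb E(K-N)^+\le\sqrt N/2$. Also,

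$$\mathbb E\frac1{(K+1)^2}\le\mathbb E\frac2{(K+1)(K+2)}\le\frac2{(M+1)(M+2)p^2}\le\frac2{N^2}.$$

The Cauchy–Schwarz inequality now gives

$$\mathbb E|\bar F_K-\bar F_N|\le\frac{1/2+\sqrt2}{\sqrt N}<\frac2{\sqrt N}.$$

Lemma 3 bounds $\mathbb E\bar F_K$ from below, which completes the proof. ∎

Write $X\preceq X'$ if $\mathbb Eg(X)\le\mathbb Eg(X')$ for all convex $g$ of polynomial growth.

**Lemma 5.** *After any $(M,N)$-history, every present server satisfies $N\mu_s\preceq Y_{v,0}$ in the random ring. If $M<\infty$, it satisfies $N\mu_s\preceq Y_{v,N/M}$ in the shuffled ring.*

*Proof.* Let $\beta$ have the $\mathrm{Beta}(v,(N-1)v)$ distribution, with $\beta=1$ if $N=1$. For an independent $\Gamma_{Nv}$, the product $\beta\,\Gamma_{Nv}$ is distributed as $\Gamma_v$. Conditioning on $\beta$ and applying Jensen's inequality gives

$$N\beta\preceq\Gamma_v/v.\tag{7}$$

In the random ring, $\mu_s$ is a sum of $v$ out of $Nv$ uniform spacings, selected independently of their lengths. It is therefore distributed as $\beta$, and the first claim follows.

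In the shuffled ring, the history alone determines which groups are in use. The $Mv$ tokens are in a uniformly random cyclic order. Generate this order by first arranging the $Nv$ tokens in use, and then inserting each unused token immediately before a uniformly chosen token that is already placed.

Color each token by the server that serves the arc of length $1/(Mv)$ ending at it. An inserted token takes the color of the token that it precedes. The colors thus follow a Pólya urn that starts with $v$ balls of each of $N$ colors. Hence

$$Mv\,\mu_s\ \overset d=\ v+\mathrm{Bin}\big((M-N)v,\beta\big).$$

A convex function on the nonnegative integers lies above the line through its values at 0 and 1. A Bernoulli variable is therefore below a Poisson variable of the same mean in the order $\preceq$. Summing independent copies gives $\mathrm{Bin}(n,b)\preceq\mathrm{Poi}(nb)$.

Moreover, $\mathbb Eg(\mathrm{Poi}(\lambda))$ is convex in $\lambda$ when $g$ is convex, because its second derivative is the expected second difference of $g$. With $p=N/M$, these facts and (7) yield

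$$Mv\,\mu_s\preceq v+\mathrm{Poi}\big((M-N)v\beta\big)\preceq v+\mathrm{Poi}\Big(\frac{1-p}{p}\Gamma_v\Big)\ \overset d=\ \sum_{j=1}^vG_j.$$

The last identity holds because a Poisson variable with an exponentially distributed mean is geometric. Multiplying by $p/v$ proves the second claim. ∎

*Proof of Theorem 1.* By (2) and Lemma 1, we may take $f=\varphi$. Lemma 3 is then part (i), and Lemma 5 gives the upper bounds in part (ii).

For the lower bound with $M<\infty$, let $M$ servers join, and then let a uniformly random set of $M-N$ leave. Under any rule, the ring built by the joins is independent of this set. By Lemma 4, the expected miss ratio is at least $\mathcal L(N,p)-2/\sqrt N$. Some fixed choice of the departing set gives at least this value.

For $M=\infty$, use $\mathrm{OPT}(\infty,N)\ge\mathrm{OPT}(M',N)$ and let $M'\to\infty$. To justify the limit, write $G_j=\lceil E_j/(-\ln(1-p))\rceil$ for $0<p<1$, where $E_j$ is exponential with mean one. Then $pG_j\le1+E_j$, and $pG_j\to E_j$ as $p\to0$. By dominated convergence,

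$$p\mapsto\mathbb Eg(Y_{v,p})\ \text{ is continuous on }[0,1]\tag{8}$$

for every continuous $g$ of polynomial growth. In particular, $\mathcal L(N,N/M')\to\mathcal L(N,0)$. ∎

### B. Proof of Theorem 2

Put $\rho^*=\mathbb EY_{v,p}^\alpha$. For part (i), it suffices to show for each $\epsilon>0$ that a uniformly random set $S$ of size $N$ has $\rho\le\rho^*-\epsilon$ with exponentially small probability.

Let $\psi_t(y)$ equal $y^\alpha$ on $[0,t]$, and continue it linearly with slope $\lambda=\alpha t^{\alpha-1}$. Choose $t$ so that $\mathbb E\psi_t(Y_{v,p})>\rho^*-\epsilon/3$. Define

$$\Psi(S)=\frac1N\sum_{s\in S}\psi_t(N\mu_s(S))\le\rho(\mu(S)).$$

The function $m\mapsto\psi_t(Nm)/(\lambda N)$ belongs to $\mathcal F$. For large $N$, Lemma 4 and (8) give, uniformly over rings,

$$\mathbb E\Psi(S)\ge\mathbb E\psi_t(Y_{v,N/M})-\frac{2\lambda}{\sqrt N}\ge\rho^*-\frac\epsilon2.$$

Next we show that $\Psi$ is concentrated. Put $\chi(y)=\lambda y-\psi_t(y)$, which lies in $[0,\lambda t]$. The shares sum to one, so

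$$\Psi(S)=\lambda-\frac1N\sum_{s\in S}\chi(N\mu_s(S)).$$

Removing or adding a server changes the shares of at most $v$ others. Exchanging one member of $S$ thus changes $\Psi$ by at most $\tau=(2v+2)\lambda t/N$.

Reveal the members of $S$ one at a time. Two choices of the next member can be coupled by a transposition so that the final sets differ by at most one exchange. The Doob martingale of $\Psi$ therefore has $N$ increments, each bounded by $\tau$. Azuma's inequality gives

$$\mathbb P[\Psi(S)\le\rho^*-\epsilon]\le\exp\Big(-\frac{\epsilon^2}{8N\tau^2}\Big)=\exp\Big(-\frac{\epsilon^2N}{8(2v+2)^2\lambda^2t^2}\Big).$$

This proves part (i).

For part (ii), consider either rule. By symmetry, the shares after a fixed history have the same distribution as those of a random set of $N$ servers in its ring with $M$ servers. Applying the bound above conditionally on that ring gives $\mathbb E(\rho^*-\rho)^+\to0$. Lemma 5 and (8) give $\limsup\mathbb E\rho\le\rho^*$. Hence $\mathbb E|\rho-\rho^*|\to0$, and $\kappa\to\kappa_{v,p}$ in probability. ∎

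### C. Proof of Theorem 3

Put $a=c/(v+1)$ and $b=c/v$. The variable $Z_v$ has density $c/y^2$ on $[a,b]$. For the lower bound we construct a bounded potential in which a new server's term covers the decrease in the terms of any $v$ old servers.

**Lemma 6.** *For each continuous convex $\psi$ there are constants $\theta$ and $\Delta\ge0$ and a function $V:[0,\infty)\to[v\Delta,(v+1)\Delta]$ with the following properties. The derivative $V'$ is Lipschitz and vanishes outside $(a,b)$. For all $y\ge0$,*

$$\psi(y)\ge\mathbb E\psi(Z_v)+\theta(y-1)+V(y)-yV'(y).\tag{9}$$

*Proof.* Let $\psi'$ be the right derivative of $\psi$, and put $\theta=c\int_a^b\psi'(z)\,dz/z$. Since $c\ln(b/a)=1$, this is a weighted average of $\psi'$ over $[a,b]$. Define

$$V'(y)=\int_a^y\frac{\theta-\psi'(z)}z\,dz\quad\text{for }a\le y\le b,$$

and $V'(y)=0$ elsewhere. The integrand is bounded, is first nonnegative and then nonpositive, and has total integral zero. Thus $V'$ is nonnegative and Lipschitz. Set $\Delta=\int_a^bV'(y)\,dy$ and $V(0)=v\Delta$. Then $V(a)=v\Delta$ and $V(b)=(v+1)\Delta$.

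Let $g(y)=V(y)-yV'(y)$. Almost everywhere, $g'=\psi'-\theta$ on $(a,b)$ and $g'=0$ outside it. The function $\psi(y)-\theta y-g(y)$ is therefore nonincreasing on $[0,a]$, constant on $[a,b]$, and nondecreasing on $[b,\infty)$. Its minimum equals its expectation at $Z_v$. We have $\mathbb EZ_v=1$ and

$$\mathbb Eg(Z_v)=c\int_a^b\frac{V(y)-yV'(y)}{y^2}\,dy=c\Big(\frac{V(a)}a-\frac{V(b)}b\Big)=(v+1)v\Delta-v(v+1)\Delta=0.$$

The minimum is thus $\mathbb E\psi(Z_v)-\theta$, which proves (9). ∎

*Proof of part (i).* Write $y_s=n\mu_s^{(n)}$, and define

$$\Phi_n=\frac1n\sum_sV(y_s),\qquad g_n=\Phi_n-\frac1n\sum_sy_sV'(y_s).$$

The $y_s$ have average one, so (9) gives $R_n(\psi)-\mathbb E\psi(Z_v)\ge g_n$.

When server $n+1$ joins, at most $v$ old shares change. Each change lowers the corresponding value of $V$ by at most $\Delta$, while the new server contributes at least $v\Delta$. Hence

$$(n+1)\Phi_{n+1}\ge\sum_{s=1}^nV\big((n+1)\mu_s^{(n)}\big)=\sum_{s=1}^nV(y_s+y_s/n).$$

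Let $\Lambda$ be a Lipschitz constant of $V'$. For every $y\ge0$,

$$V(y+y/n)\ge V(y)+\frac ynV'(y)-\frac{\Lambda b^2}{2n^2}.$$

For $y\le b$ this is Taylor's bound, and for $y>b$ it holds because $V$ is constant there. Summing over $s$ gives

$$(n+1)\Phi_{n+1}\ge(n+1)\Phi_n-g_n-\frac{\Lambda b^2}{2n}.$$

It follows that

$$\frac{R_n(\psi)-\mathbb E\psi(Z_v)}{n+1}\ge\Phi_n-\Phi_{n+1}-\frac{\Lambda b^2}{2n(n+1)}.$$

Summing over $n$ proves (3) with $C(\psi,v)=\Delta+\Lambda b^2/2$. The bound on the upper limit follows because $\sum_n1/(n+1)$ diverges. ∎

*Proof of part (ii).* Let $w_k=c\ln(1+1/k)$. When $n$ servers are present, we maintain three properties:

- their labels are $vn,vn+1,\dots,(v+1)n-1$;
- the server with label $k$ has share $w_k$;
- each server has at most $\min(n,v)$ tokens.

The prescribed shares sum to $c\ln(1+1/v)=1$. For $n=1$, one token and the label $v$ suffice.

To add a server, put $d=\min(n,v)$ and $h=\max(n,v)$, so that $vn=dh$. Increase each of the $d$ smallest labels by $h$, and give the new server the label $(v+1)(n+1)-1$. Whether $n\ge v$ or $n<v$, the labels are now exactly $v(n+1),\dots,(v+1)(n+1)-1$.

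A server whose label changes from $k$ to $k+h$ must give up length $w_k-w_{k+h}>0$. Since $kw_k$ is increasing and $k\ge dh$,

$$w_k-w_{k+h}\le\frac h{k+h}\,w_k\le\frac{w_k}{d+1}.$$

This server has at most $d$ arcs, so one of them has length at least $w_k/d$. Place a token of the new server inside that arc, at distance $w_k-w_{k+h}$ from its counterclockwise end. Doing this for each changed label uses $d$ tokens and gives every old server its prescribed share. The new server's share is also correct, since the total is one.

Finally, $nw_k$ is the conditional mean of $Z_v$ given that $k/n\le v+U<(k+1)/n$. These $n$ events are disjoint and each has probability $1/n$. Jensen's inequality therefore gives $R_n(\psi)\le\mathbb E\psi(Z_v)$. ∎

For the efficiency, take $\psi(y)=y^\alpha$. Then $R_n(\psi)=\rho(\mu^{(n)})$ and

$$\mathbb EZ_v^\alpha=c^\alpha\int_0^1(v+u)^{-\alpha}\,du,$$

which gives the closed form. The expansion follows from $|Z_v-1|\le1/v$ and $\operatorname{Var}Z_v=1/(12v^2)+O(v^{-3})$. This completes the proof of Theorem 3.

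### D. Proof of Theorem 4

We first identify the worst popularity distribution. Put $T(\mu)=\sum_s(\mu_s-1/N)^+$.

**Lemma 7.** *For every vector of $N$ shares, the supremum defining $e(\mu)$ is attained by the uniform distribution on $Nx$ items. Moreover,*

$$T(\mu)\le e(\mu)\le T(\mu)+\frac1{2\sqrt x}.$$

*Proof.* By Lemma 1, $P_{\rm pool}=\mathbb P[D\ge Nx]=\mathbb E(1-Nx/J)^+$. Hence $P(\mu)-P_{\rm pool}=\mathbb E\gamma(J)$, where

$$\gamma(\ell)=\frac1\ell\sum_s\mathbb E(\mathrm{Bin}(\ell,\mu_s)-x)^+-\Big(1-\frac{Nx}\ell\Big)^+.$$

For $\ell\le Nx$, identity (5) expresses $\gamma(\ell)$ as the average of the first $\ell$ terms of a nondecreasing sequence. So $\gamma$ is nondecreasing in this range. For $\ell\ge Nx$,

$$\gamma(\ell)=\frac1\ell\sum_s\mathbb E(x-\mathrm{Bin}(\ell,\mu_s))^+,$$

which is nonincreasing. The maximum is therefore $\gamma(Nx)$. Uniform requests for $Nx$ items attain it, because they have $J=Nx$.

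Let $B_s\sim\mathrm{Bin}(Nx,\mu_s)$. Jensen's inequality and the bound $\mathbb E(B_s-\mathbb EB_s)^+\le\frac12\sqrt{\operatorname{Var}B_s}$ give

$$(Nx\mu_s-x)^+\le\mathbb E(B_s-x)^+\le(Nx\mu_s-x)^++\tfrac12\sqrt{Nx\mu_s}.$$

Sum over $s$, divide by $Nx$, and use $\sum_s\sqrt{\mu_s}\le\sqrt N$. ∎

*Proof of Theorem 4.* By Lemma 7, it suffices to show that $\inf_{\text{rules}}\sup_{\text{histories}}\mathbb ET(\mu)=\delta$.

Suppose first that departures are allowed. Lemma 5 shows that the random ring always has $\mathbb ET(\mu)\le\mathbb E(Y_{v,0}-1)^+$. For the lower bound, use the histories from the proof of Theorem 1, and apply Lemma 4 with $f(m)=(m-1/N)^+$. Every rule then has a history with

$$\mathbb ET(\mu)\ge\mathbb E(Y_{v,N/M}-1)^+-2/\sqrt N.$$

Let $M\to\infty$, using (8), and then let $N\to\infty$. The two bounds meet at

$$\mathbb E(Y_{v,0}-1)^+=\mathbb P[\Gamma_{v+1}>v]-\mathbb P[\Gamma_v>v]=\frac{v^ve^{-v}}{v!}.$$

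If servers only join, apply Theorem 3 with $\psi(y)=(y-1)^+$, for which $R_n(\psi)=T(\mu^{(n)})$. Inequality (3) holds for every outcome of a randomized rule, and hence also in expectation. The optimal value is therefore

$$\mathbb E(Z_v-1)^+=\int_1^{c/v}\Big(\frac cy-v\Big)\,dy=c\ln(c/v)-c+v.\qquad∎$$
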